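\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rs}{\textsc{Repeat Sampler}}
\newcommand{\draw}{\textsc{Draw}}

\title{\rs: Coordinated $L_1$ neighborhood sampling\\ without heavy hitters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem on Kutzkov's \textsc{LoNe Sampler} states that coordinated $L_1$ samples from all $k$-hop neighborhoods of a graph with $n$ nodes and $m$ edges can be computed in time $O(mk\log n)$ and space $O(m+n\log n)$. We give a short proof that uses no heavy hitter summary and no concentration inequality. Each node draws from its randomly reweighted neighborhood and returns the first node it sees twice. The samples have exactly the required distribution, the algorithm never fails, and the resource bounds hold in the worst case. One part of the theorem cannot be proved as printed: its exact formula for the collision probability is false, already for the 4-cycle. We prove the formula up to a constant factor, as an earlier version of the theorem states it. We then show that the same algorithm comes arbitrarily close to the best guarantee that any sampler can give.
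\end{abstract}

\section{Introduction}

A discrete node embedding describes each node $u$ by samples from its neighborhood. Such a description is useful if the samples are \emph{coordinated}, so that nodes with similar neighborhoods often receive the same sample. Let $p_u(x)$ be the fraction of the walks of length at most $k$ from $u$ that end in $x$, and let
$$\sigma(u,v)=\sum_{x}\min\big(p_u(x),p_v(x)\big)$$
be the \emph{overlap} of $u$ and $v$. The main theorem of Kutzkov~\cite[Theorem~2]{lone} states that time $O(mk\log n)$ and space $O(m+n\log n)$ suffice to compute samples $s_u$ for all nodes such that
\begin{align}
\Pr[s_u=x]&=p_u(x), \label{eq:marg}\\
\Pr[s_u=s_v]&=\sigma(u,v). \label{eq:coll}
\end{align}
The argument in~\cite{lone} rescales the nodes at random, isolates one heavy node, bounds the weight of the remaining nodes, and recovers the heavy node from a mergeable frequent items summary. We know of no other proof.

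The statement needs a correction, because no random variables satisfy both (\ref{eq:marg}) and (\ref{eq:coll}) on the 4-cycle with $k=1$. There each $p_u$ is uniform on three of the four nodes, so every pair has overlap $2/3$. No node lies in all four neighborhoods. Hence the four samples are never all equal, at most three of the six pairs agree, and some pair agrees with probability at most $1/2$. (These four distributions are an example of Angel and Spinka~\cite{as}.) The error in~\cite{lone} is in the last step of the proof, which identifies the event $s_u=x$ with a threshold test that several nodes can pass at once. The earlier version~\cite[Theorem~3]{cologne} carries a factor $\Theta(1)$ at this step, and claims (\ref{eq:coll}) only up to that factor.

We therefore do not prove the equality (\ref{eq:coll}). We prove the rest of the theorem as printed, and determine what can replace the equality.

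\begin{itemize}[leftmargin=*]
\item {\bf A short proof.} Theorem~\ref{thm:main} gives (\ref{eq:marg}) exactly and (\ref{eq:coll}) up to a constant factor, within the stated time and space. It needs two textbook properties of the Poisson process and Markov's inequality.
\item {\bf The optimal correction.} With other parameters the same algorithm has collision probability at least $(1-\varepsilon)\sigma/(2-\sigma)$, for any fixed $\varepsilon>0$ (Theorem~\ref{thm:sharp}). No sampler can guarantee more than $\sigma/(2-\sigma)$, whatever its running time (Theorem~\ref{thm:limits}).
\end{itemize}

\paragraph{Organization of the paper}
Section~\ref{sec:notation} fixes notation and states the facts we use. Section~\ref{sec:alg} presents the algorithm. The complete proof of the main theorem is in Section~\ref{sec:main}, and the constant is sharpened in Section~\ref{sec:sharp}. Section~\ref{sec:limits} gives the matching impossibility results, Section~\ref{sec:related} credits earlier work, and Section~\ref{sec:concl} lists open questions.

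\section{Notation and overview of techniques}\label{sec:notation}

As in~\cite{lone}, $G=(V,E)$ is a connected undirected graph with $n\ge2$ nodes, $m$ edges and adjacency matrix $A$. We write $N(u)$ for the neighbors of $u$, and $N_k(u)$ for the nodes within distance $k\ge1$ of $u$. Also as there, a real number takes one word, and arithmetic operations and uniform random numbers have unit cost.

{\bf Frequency vectors.}
The $k$-hop frequency vector $\mathbf f^k_u$ is row $u$ of $\sum_{i=0}^kA^i$, and $p_u(x)=\mathbf f^k_u[x]/\|\mathbf f^k_u\|_1$. The support of $p_u$ is $N_k(u)$. The vector $\mathbf f^0_u$ is the indicator of $u$, and
\begin{equation}\label{eq:rec}
\mathbf f^i_u=\mathbf f^0_u+\sum_{v\in N(u)}\mathbf f^{i-1}_v .
\end{equation}

{\bf Poisson processes.}
We use two standard facts~\cite{kingman}.
\begin{itemize}
\item[(P1)] Label the points of a Poisson process of rate $\lambda$ independently, using label $x$ with probability $\pi(x)$. Then the points with different labels form independent Poisson processes of rates $\lambda\pi(x)$.
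\item[(P2)] Let $\Gamma$ be the $(h+1)$-th point of a Poisson process of rate 1, so that $\Gamma$ has mean and variance $h+1$. Let $r$ be the minimum of $h$ independent uniform numbers in $(0,1)$, independent of $\Gamma$. Then $r\Gamma$ is exponential with rate~1.
\end{itemize}
Fact (P2) holds because, given $\Gamma$, the $h$ earlier points are distributed as independent uniform points of $(0,\Gamma)$. Thus $r\Gamma$ has the law of the first point.

{\bf The first repeat.}
All nodes share uniform random numbers $r_x$, and node $u$ draws repeatedly with probabilities proportional to $p_u(x)/r_x$. A node $x$ with a very small $r_x$ soon repeats in every neighborhood where it has enough weight, and this coordinates the samples. A single draw does not have law $p_u$, but the first repeated draw does. Indeed, in continuous time the second arrival of $x$ occurs at time $r_x\Gamma/p_u(x)$, which by (P2) is exponential with rate $p_u(x)$.

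\section{\rs}\label{sec:alg}

Algorithm~\ref{alg:main} has two parameters. A node wins when it has been drawn $h+1$ times, and the search is abandoned if it involves more than $\ell$ distinct nodes. In that case $u$ returns an ordinary sample $X_u$ from $p_u$. The node $X_u$ counts towards the limit $\ell$, which is why abandoning the search causes no bias.

\begin{algorithm}[h]
\caption{One coordinated sample for every node.}\label{alg:main}
\smallskip
\draw$(w)$
\begin{algorithmic}
\REQUIRE Positive weights $w_x$, $x\in V$
\STATE Set $W^0_u=w_u$ and $D^0_u=u$ for all $u\in V$
\FOR{$i=1$ to $k$}
\FOR{each $u\in V$}
\STATE $W^i_u=w_u+\sum_{v\in N(u)}W^{i-1}_v$
\STATE Set $D^i_u$ to $u$ with probability $w_u/W^i_u$, and to $D^{i-1}_v$ with probability $W^{i-1}_v/W^i_u$ for $v\in N(u)$
\ENDFOR
\ENDFOR
\STATE Return $(D^k_u)_{u\in V}$
\end{algorithmic}
\medskip
\rs
\begin{algorithmic}
\REQUIRE Integers $h\ge1$ and $\ell\ge2$
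\STATE For each $x\in V$ independently, let $r_x$ be the minimum of $h$ independent uniform numbers in $(0,1)$
\STATE Let $X=\draw(1)$ and $Y^j=\draw(1/r)$ for $j=1,\dots,h\ell+1$, with fresh randomness in each call
\FOR{each $u\in V$}
\STATE Read $Y^1_u,Y^2_u,\dots$ until some entry $Y^j_u$ is the $(h+1)$-th occurrence of a node
\STATE If this happens and $|\{X_u,Y^1_u,\dots,Y^j_u\}|\le\ell$, set $s_u=Y^j_u$. Otherwise set $s_u=X_u$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Coordinated $L_1$ sampling}\label{sec:main}

\begin{theorem}\label{thm:main}
With $h=1$ and $\ell=\lceil\ln n\rceil+9$, Algorithm~\ref{alg:main} computes samples $s_u\in N_k(u)$ for all $u\in V$ in worst-case time $O(mk\log n)$ and space $O(m+n\log n)$. For all $u,v,x\in V$,
$$\Pr[s_u=x]=\frac{\mathbf f^k_u[x]}{\|\mathbf f^k_u\|_1}
\qquad\text{and}\qquad
\frac{\sigma(u,v)}{16}\le\Pr[s_u=s_v]\le\sigma(u,v).$$
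\end{theorem}

\begin{proof}
The values of $h$ and $\ell$ matter only in the last step, so we keep them general until then.

\smallskip\noindent\emph{Draws and cost.}
By (\ref{eq:rec}) and induction on $i$, we have $W^i_u\Pr[D^i_u=x]=\mathbf f^i_u[x]\,w_x$. So $X_u$ has law $p_u$ and, given $r$, the draws $Y^1_u,Y^2_u,\dots$ are independent with probabilities proportional to $p_u(x)/r_x$. A call of \draw{} takes time $O(mk)$ and keeps only two consecutive levels. The list of a node is read in time $O(h\ell)$, using one common array of $n$ counters whose touched entries are reset afterwards. In total the time is $O(mkh\ell)$ and the space is $O(m+nh\ell)$.

\smallskip\noindent\emph{Arrival times.}
Fix $u$, write $p=p_u$, and consider only nodes in $N_k(u)$. We may extend the draws $Y^j_u$ to an infinite sequence without changing $s_u$: if the first $h\ell+1$ draws have no winner, they already contain more than $\ell$ distinct nodes.

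Given $r$, let the draws arrive at the points of a Poisson process of rate $\sum_xp(x)/r_x$. By (P1), the $j$-th arrival of $x$ is at time $r_x\Gamma_{x,j}/p(x)$, where the sequences $(\Gamma_{x,j})_{j\ge1}$ are independent Poisson processes of rate 1. Their joint law does not depend on $r$, so they are independent of $r$. Hence, also without conditioning on $r$, different nodes arrive independently of each other and of $X_u$. The winner is the node with the smallest value of
$$T_x=r_x\Gamma_{x,h+1}/p(x),$$
and by (P2), $T_x$ is exponential with rate $p(x)$.

Given $r_y$, a node $y$ arrives by time $t$ with probability at most $\min(1,tp(y)/r_y)$, and the density of $r_y$ is at most $h$. So the expected number of distinct nodes that arrive by time $t$ is at most
\begin{equation}\label{eq:distinct}
\sum_y h\Big(\frac1n+\int_{1/n}^1\frac{tp(y)}{\rho}\,d\rho\Big)\le h(1+t\ln n).
\end{equation}

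\smallskip\noindent\emph{Distribution of the sample.}
For $x\ne z$, let $Q_{xz}(t)$ be the probability that, by time $t$, at most $\ell-2$ nodes outside $\{x,z\}$ have arrived and none of them has arrived $h+1$ times. We have $X_u=x$ and $s_u=z$ exactly when $X_u=x$, $T_x>T_z$, and this event holds at time $T_z$. Therefore
$$\Pr[X_u=x,\ s_u=z]=p(x)\,p(z)\int_0^\infty e^{-(p(x)+p(z))t}\,Q_{xz}(t)\,dt .$$
This is symmetric in $x$ and $z$. Thus $(X_u,s_u)$ and $(s_u,X_u)$ have the same law, and $s_u$ has law $p$. In particular $\Pr[s_u=s_v=x]\le\min(p_u(x),p_v(x))$, and summing over $x$ gives the upper bound.

\smallskip\noindent\emph{Collisions.}
Now let $h=1$ and $\ell=\lceil\ln n\rceil+9$. Fix $x$ with $\mu=\min(p_u(x),p_v(x))>0$, and let $B$ be the event $r_x\le\mu/8$. Then $\E[T_x\mid B]=(\mu/16)\cdot2/p(x)\le1/8$. If $s_u\ne x$, then either $T_y\le T_x$ for some $y\ne x$, or at least $\ell-1$ other nodes arrive by time $T_x$. The other nodes arrive independently of $(r_x,T_x)$, and $\sum_y\Pr[T_y\le t]\le t$. By (\ref{eq:distinct}) and Markov's inequality,
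$$\Pr[s_u\ne x\mid B]\le\E\Big[T_x+\frac{1+T_x\ln n}{8+\ln n}\ \Big|\ B\Big]\le\frac18+\frac18 .$$
The same holds for $v$, so a union bound gives $\Pr[s_u=s_v=x]\ge\Pr[B]/2=\mu/16$. Summing over $x$ gives the lower bound.
\end{proof}

\subsection{The optimal collision probability}\label{sec:sharp}

For large $h$ we have $\Gamma_{x,h+1}\approx h$, so $T_x$ is almost determined by the shared number $r_x$. The algorithm then behaves like a race between shared exponential clocks~\cite{mj,as}. The next proof analyzes that race and bounds the difference. We do not optimize the dependence on $\varepsilon$, which is polynomial in $1/\varepsilon$.

\begin{theorem}\label{thm:sharp}
For every fixed $\varepsilon\in(0,1)$ there are $h=O(1)$ and $\ell=O(\log n)$ for which Algorithm~\ref{alg:main} runs in worst-case time $O(mk\log n)$ and space $O(m+n\log n)$, satisfies (\ref{eq:marg}), and has
\begin{equation}\label{eq:sharp}
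\Pr[s_u=s_v=x]\ge(1-\varepsilon)\,\frac{\min(p_u(x),p_v(x))}{2-\sigma(u,v)}\qquad\text{for all }u,v,x\in V.
\end{equation}
In particular, $(1-\varepsilon)\frac{\sigma(u,v)}{2-\sigma(u,v)}\le\Pr[s_u=s_v]\le\sigma(u,v)$.
\end{theorem}

\begin{proof}
Let $\eta=\varepsilon/14$, $h=\lceil3/\eta^6\rceil$ and $\ell=1+\lceil h(1+\eta^{-1}\ln n)/\eta^2\rceil$. We keep the notation of the previous proof, which leaves only (\ref{eq:sharp}) to be shown. Write $\sigma=\sigma(u,v)$.

The shared variables $Z_y=-h\ln(1-r_y)$ are independent exponentials of rate 1, and $Z_y\ge hr_y$. For $y\in N_k(u)$ put $\Delta_y=|\Gamma_{y,h+1}/h-1|$. Then $\Delta_y$ is independent of $r$, and
$$p(y)T_y\le(1+\Delta_y)Z_y,\qquad \E\Delta_y\le(\E\Delta_y^2)^{1/2}=\sqrt{h+2}/h\le\eta^3 .$$
The variables $p(y)T_y$ and $Z_y$ have the same law, with density at most 1. So for every $a>0$,
\begin{equation}\label{eq:close}
\Pr[p(y)T_y\le a<Z_y]=\Pr[Z_y\le a<p(y)T_y]\le\Pr\Big[\frac a{1+\Delta_y}<Z_y\le a\Big]\le\eta^3a .
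\end{equation}

Fix $x$ with $\mu=\min(p_u(x),p_v(x))>0$, and let $S=(1+\eta)Z_x/\mu$, an exponential of rate $\mu/(1+\eta)$. Let $I$ be the event that $S\le1/\eta$ and $Z_y>S\max(p_u(y),p_v(y))$ for all $y\ne x$. Since $\sum_y\max(p_u(y),p_v(y))=2-\sigma$,
$$\Pr[I]\ge\frac{\mu}{1+\eta}\int_0^{1/\eta}e^{-(2-\sigma)t}\,dt\ge\frac{1-\eta}{1+\eta}\cdot\frac{\mu}{2-\sigma}\ge\frac{(1-2\eta)\mu}{2-\sigma}.$$
Consider three bad events:
\begin{enumerate}[label=(\roman*),noitemsep]
\item $\Delta_x>\eta$;
\item $p(y)T_y\le p(y)S<Z_y$ for some $y\in N_k(u)\setminus\{x\}$;
\item at least $\ell-1$ nodes other than $x$ arrive by time $1/\eta$.
\end{enumerate}
If $I$ holds and none of them occurs, then $T_x\le S<T_y$ for all $y\ne x$ and the limit $\ell$ is respected, so $s_u=x$. Given any value of $r_x$ with $S\le1/\eta$, each bad event has probability at most $\eta^2$. For (i) this is Markov's inequality, for (ii) we sum (\ref{eq:close}) with $a=p(y)S$ over $y$, and for (iii) we apply Markov's inequality to (\ref{eq:distinct}). As $\Pr[S\le1/\eta]\le\mu/\eta$, we get $\Pr[I,\ s_u\ne x]\le3\eta\mu$. The same holds for $v$, and hence
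$$\Pr[s_u=s_v=x]\ge\Pr[I]-6\eta\mu\ge\frac{(1-14\eta)\mu}{2-\sigma},$$
which is (\ref{eq:sharp}).
\end{proof}

\subsection*{Discussion}

The argument in~\cite{lone} needs a gap between the heaviest and the second heaviest node, a concentration bound for a sum of heavy-tailed weights, the error guarantee of a frequent items summary~\cite{frequent}, and the theorem that this guarantee survives merging~\cite{mergeable}. The proof of Theorem~\ref{thm:main} needs none of them, because the algorithm never estimates a frequency.

The graph enters our proofs only through \draw. For instance, the update rule in~\cite{lone} produces the rows of the $k$-th power of the adjacency matrix with self-loops added. To sample from those, replace $w_u$ and $u$ by $W^{i-1}_u$ and $D^{i-1}_u$ inside the loop of \draw.

The algorithm of~\cite{lone} returns a sample only with constant probability. If this is allowed, we can come arbitrarily close to (\ref{eq:coll}). Add a common failure symbol $\bot$ with its own number $r_\bot$, and apply Theorem~\ref{thm:sharp} to the distributions on $n+1$ points that give mass $\varepsilon p_u(x)$ to $x$ and mass $1-\varepsilon$ to $\bot$. The required draws are mixtures of $\bot$ and the old draws. The mixing weights are known, since $\sum_xp_u(x)/r_x$ is the ratio of the totals $W^k_u$ in $\draw(1/r)$ and $\draw(1)$. All the new overlaps are at least $1-\varepsilon$. So $u$ succeeds with probability $\varepsilon$ and, given that it does, $s_u$ has law exactly $p_u$ and by (\ref{eq:sharp}) equals $s_v$ with probability between $(1-2\varepsilon)\sigma(u,v)$ and $\sigma(u,v)$.

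\subsection*{Semi-streaming model of computation}

The calls of \draw{} can run side by side, with one pass over the edges for each level $i$. Node $u$ starts a pass with total $w_u$ and candidate $u$. When an edge $uv$ is read, it adds $W^{i-1}_v$ to its total, and adopts $D^{i-1}_v$ with probability $W^{i-1}_v$ divided by the new total. Node $v$ does likewise. As in~\cite{cologne,lone}, $k$ passes in any edge order and $O(n\log n)$ words of memory suffice.

\section{Limits of coordination}\label{sec:limits}

This section is not needed for the proofs above. It shows that the remaining distance from (\ref{eq:coll}) is unavoidable. Parts (a) and (b) carry arguments of Angel and Spinka~\cite[Proposition~6]{as} and of Bavarian et al.~\cite[Lemma~1.5]{bav} over to graph neighborhoods.

\begin{theorem}\label{thm:limits}
Let $k=1$.
\begin{enumerate}[label=(\alph*)]
\item On the 4-cycle, any samples satisfying (\ref{eq:marg}) have a pair with overlap $\sigma=2/3$ and $\Pr[s_u=s_v]\le1/2=\sigma/(2-\sigma)$.
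\item For all $\alpha\in(0,1)$ and $\gamma>0$ there is a graph on which any samples satisfying (\ref{eq:marg}) have a pair with $|\sigma(u,v)-\alpha|\le\gamma$ and $\Pr[s_u=s_v]\le\alpha/(2-\alpha)+\gamma$.
\item For every success probability $\delta>0$ there is a graph on which no samples in $V\cup\{\bot\}$ satisfy both $\Pr[s_u=x]=\delta p_u(x)$ and $\Pr[s_u=s_v\ne\bot]=\delta\sigma(u,v)$ for all $u,v,x\in V$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) was proved in the introduction.

(b) The nodes are the elements and the nonempty subsets of $[M]=\{1,\dots,M\}$, and each subset is adjacent to its elements. Let $C$ and $C'$ be independent random subsets that contain each element independently with probability $\alpha$, and put $s_\emptyset=\bot$. Fix an outcome of the sampler, let $\varphi_i=\Pr_C[s_C=i]$, and relabel so that $\varphi_1\ge\dots\ge\varphi_M$. With $\psi_i=\alpha(1-\alpha)^{i-1}$ we have, for every $j$,
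$$\sum_{i\le j}\varphi_i\le\Pr[C\cap[j]\ne\emptyset]=\sum_{i\le j}\psi_i .$$
Summation by parts gives $\sum\varphi_i^2\le\sum\varphi_i\psi_i$, and Cauchy--Schwarz then gives $\sum\varphi_i^2\le\sum\psi_i^2\le\alpha/(2-\alpha)$. Averaging over the sampler, the mean of $\Pr[s_C=s_{C'}\in[M]]$ over $C,C'$ is at most $\alpha/(2-\alpha)$. With probability $1-o(1)$ as $M\to\infty$, the two sets are distinct and nonempty, and their overlap $|C\cap C'|/(1+\max(|C|,|C'|))$ is within $\gamma$ of $\alpha$. Such sets can agree only on an element of $[M]$. For large $M$ one of these pairs is as claimed.

(c) The nodes are the cells of an $M\times M$ board, adjacent if they share a row or a column. Since $\Pr[s_u=s_v=x]\le\delta\min(p_u(x),p_v(x))$, the two conditions force equality here for every $x$. So the events $s_u=x$, for $u\in N_1(x)$, coincide up to null sets with a single event $F_x$ of probability $\delta/(2M-1)$. Any two cells lie in a common neighborhood, so the $M^2$ events $F_x$ are disjoint up to null sets. This is impossible for $M\ge2/\delta$.
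\end{proof}

\section{Related work}\label{sec:related}

{\bf Coordinated local sampling.}
The problem, the resource bounds, and the idea of propagating shared weights $1/r_x$ through the graph for $k$ rounds are due to Kutzkov~\cite{cologne,lone}, whose papers are the closest earlier work. The rescaling comes from $L_p$ sampling in data streams~\cite{ako,jst}, where it is followed by heavy hitter recovery. The procedure \draw{} is weighted reservoir sampling~\cite{chao} applied level by level. NodeSketch~\cite{nodesketch} also passes single samples between neighbors.

{\bf Correlated sampling.}
When the distributions are given explicitly, collision probability $\sigma/(2-\sigma)$ is achieved by the protocols of Kleinberg and Tardos~\cite{kt} and Holenstein~\cite{hol}. Bavarian et al.~\cite{bav} proved it optimal. Moulton and Jiang~\cite{mj} and Angel and Spinka~\cite{as} analyze the race of shared exponentials, and the bound on $\Pr[I]$ in Theorem~\ref{thm:sharp} is a truncated form of their calculation. These protocols evaluate the probabilities $p_u(x)$, which our algorithm never computes.

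{\bf Poisson constructions.}
Embedding draws in a Poisson process is a standard way to study first repeats; see Camarri and Pitman~\cite{cp}. Fact (P2) is an instance of the classical beta--gamma identity, and its case $h=1$ is used in Ioffe's consistent weighted sampling~\cite{ioffe}. The Poisson private representation of Liu et al.~\cite{ppr} also adds private randomness to a shared race while keeping the output distribution exact. Our symmetry argument is the detailed balance principle familiar from Markov chain sampling. What we believe to be new is the use of the first repeat among rescaled draws as a coordinated sampler, together with the symmetric rule for abandoning the search.

\section{Conclusions and future work}\label{sec:concl}

Returning the first repeated draw gives exact, coordinated $L_1$ samples from all $k$-hop neighborhoods, within the time and space claimed in~\cite{lone} and with an elementary proof. The collision probability cannot always equal the overlap $\sigma$. The best possible guarantee is $\sigma/(2-\sigma)$, and the same algorithm attains it up to a factor $1-\varepsilon$.

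We leave two questions open. Can the factor $\log n$ be removed from the running time? And is there an equally simple approach to coordinated $L_2$ sampling, which~\cite{lone} also considers and which we have not treated?

\begin{thebibliography}{99}
\small

\bibitem{mergeable} P.~K. Agarwal, G.~Cormode, Z.~Huang, J.~M. Phillips, Z.~Wei, and K.~Yi. Mergeable summaries. \emph{ACM Transactions on Database Systems}, 38(4), 2013.

\bibitem{ako} A.~Andoni, R.~Krauthgamer, and K.~Onak. Streaming algorithms via precision sampling. In \emph{FOCS}, 2011.

\bibitem{as} O.~Angel and Y.~Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, version of March 2019.

\bibitem{bav} M.~Bavarian, B.~Ghazi, E.~Haramaty, P.~Kamath, R.~L. Rivest, and M.~Sudan. Optimality of correlated sampling strategies. \emph{Theory of Computing}, 16, 2020. Numbering follows arXiv:1612.01041, version of December 2016.

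\bibitem{cp} M.~Camarri and J.~Pitman. Limit distributions and random trees derived from the birthday problem with unequal probabilities. \emph{Electronic Journal of Probability}, 5(2):1--18, 2000.

\bibitem{chao} M.~T. Chao. A general purpose unequal probability sampling plan. \emph{Biometrika}, 69(3):653--656, 1982.

\bibitem{hol} T.~Holenstein. Parallel repetition: simplifications and the no-signaling case. In \emph{STOC}, 2007.

\bibitem{ioffe} S.~Ioffe. Improved consistent sampling, weighted minhash and L1 sketching. In \emph{ICDM}, 2010.

\bibitem{jst} H.~Jowhari, M.~Sa\u{g}lam, and G.~Tardos. Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. In \emph{PODS}, 2011.

\bibitem{frequent} R.~M. Karp, S.~Shenker, and C.~H. Papadimitriou. A simple algorithm for finding frequent elements in streams and bags. \emph{ACM Transactions on Database Systems}, 28(1):51--55, 2003.

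\bibitem{kingman} J.~F.~C. Kingman. \emph{Poisson Processes}. Oxford University Press, 1993.

\bibitem{kt} J.~Kleinberg and \'E.~Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. \emph{Journal of the ACM}, 49(5):616--639, 2002.

\bibitem{cologne} K.~Kutzkov. COLOGNE: Coordinated local graph neighborhood sampling. arXiv:2102.04770, 2021.

\bibitem{lone} K.~Kutzkov. LoNe Sampler: Graph node embeddings by coordinated local neighborhood sampling. In \emph{AAAI}, 2023. Numbering follows arXiv:2211.15114.

\bibitem{ppr} Y.~Liu, W.-N. Chen, A.~\"Ozg\"ur, and C.~T. Li. Universal exact compression of differentially private mechanisms. arXiv:2405.20782, 2024.

\bibitem{mj} R.~Moulton and Y.~Jiang. Maximally consistent sampling and the Jaccard index of probability distributions. arXiv:1809.04052, 2018.

\bibitem{nodesketch} D.~Yang, P.~Rosso, B.~Li, and P.~Cudr\'e-Mauroux. NodeSketch: Highly-efficient graph embeddings via recursive sketching. In \emph{KDD}, 2019.

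\end{thebibliography}

\end{document}
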